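# Poisson versus Wigner–Dyson level statistics in quantum dynamics: A cube-root law for random-matrix Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the time evolution of a $d$-dimensional quantum system must be used to decide whether its levels follow the Gaussian orthogonal or unitary ensemble or are independent. The mean level density and the eigenvector distribution are taken to be the same in both cases. The answer is $\Theta(d^{1/3})$. Every experiment with $q$ uses has distinguishing advantage $O(q^3/d)$, even with unlimited evolution times, time reversal, quantum memory and full access to the environment. This bound holds for every randomly ordered spectrum whose levels stay negatively correlated when some of them are fixed. For the two Gaussian ensembles it is attained by a protocol that starts from the maximally mixed state. The protocol needs clock-controlled forward and backward evolution for times of the order of the Heisenberg time, and one fixed unitary on an open subsystem of even dimension. If total evolution time is counted instead, the cost is $\Theta(d^{1/2})$, given control, time reversal and access to the whole system.

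## I. INTRODUCTION

Level statistics provide the standard distinction between regular and chaotic quantum systems. Regular systems typically have uncorrelated levels [1], whereas the levels of chaotic systems repel each other like eigenvalues of a random matrix [2,3]. The spectrum of a large system is rarely accessible, however. One observes the dynamics, often that of a small open subsystem, and it is natural to ask how much effort is needed to read the level statistics from it.

A model that isolates this question is the Hamiltonian $H=WDW^\dagger$ with Haar-distributed eigenvectors $W$ and a separately chosen spectrum $D=\mathrm{diag}(E_1,\dots,E_d)$ [4,5]. Gessner and Breuer [5] expressed averages of its reduced dynamics through

$$f(t)=\frac1d\sum_{j=1}^d e^{-iE_jt},\tag{1}$$

and found different equilibration laws for Poissonian levels and for the Gaussian unitary ensemble (GUE). Their two ensembles also have different mean level densities. In this paper we remove that difference, so that only the correlations between levels remain, and we optimize over all experiments. For the GUE and for the Gaussian orthogonal ensemble (GOE), of order $d^{1/3}$ uses of the time evolution turn out to be necessary. With coherent control and time reversal they are also sufficient.

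Earlier work has approached the problem from both sides. Poulin *et al.* [6] proposed a test of integrability with $O(d)$ resources, and clock qubits have been suggested as probes of $|f(t)|^2$ [7]. Gu *et al.* [8] showed that the GUE cannot be told from an ensemble with independent levels by observers whose running time and evolution times are polynomial in $\log d$. A related replacement for Haar unitaries is used in Ref. [9]. To our knowledge the true cost has not been determined before.

The exponent $1/3$ is familiar from the collision problem [10,11] and from Zhandry's bound for distinguishing random permutations from random functions [12]. Those results concern exact coincidences. Random-matrix levels are continuous and are correlated at all distances. Combining Zhandry's technique [13] with the total-variation distance between finite samples of levels gives only the exponent $1/6$.

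Our proof uses the polynomial method [14] and reveals the levels one at a time, an idea that Pemantle and Peres [15] used for concentration inequalities. The main new ingredient is a bound on the *average* second derivative of a bounded polynomial on the set of probability measures (Lemma 3). The pointwise bound would give the exponent $1/4$.

In Sec. II we prove the general result, and in Sec. III we apply it to the equilibration of open systems. Section IV contains the matching protocol, and Sec. V treats the total evolution time. Technical derivations are collected in the appendices.

## II. INDISTINGUISHABILITY OF LEVEL STATISTICS

The total Hilbert space is $\mathcal H_S\otimes\mathcal H_E$, of dimension $d=d_Sd_E$. We write $U_t=e^{-iHt}$ and denote the columns of $W$ by $|w_j\rangle$. Angular brackets denote averages, and $C$ stands for absolute constants that may change from line to line.

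### A. Ensembles and experiments

The levels are listed in uniformly random order, so their joint law is exchangeable. The matrix $W$ is independent of them. For Haar-distributed $W$ the ordering has no effect on the law of $H$.

Let $\varrho_k$ be the conditional law of $E_{k+1}$ given $E_1,\dots,E_k$. Then $\varrho=\varrho_0$ is the normalized mean level density. The *Poissonian counterpart* (Poi) of an ensemble has $d$ independent levels with law $\varrho$ and the same distribution of $W$.

We call an ensemble *repulsive* if fixing one more level nowhere increases the mean density of the remaining ones. That is, almost surely,

$$(d-k-1)\,\varrho_{k+1}\le(d-k)\,\varrho_k,\qquad 0\le k\le d-2,\tag{2}$$

as measures. This holds for all level distributions proportional to

$$\prod_{i<j}|E_i-E_j|^\beta\prod_i w(E_i),\qquad \beta\in\{1,2\},\tag{3}$$

where $w\ge0$ and $0<\int(1+|E|)^{\beta(d-1)}w(E)\,dE<\infty$ (Appendix B). The GOE and GUE correspond to $w(E)=e^{-\beta dE^2/4}$. Their spectra fill $[-2,2]$, and their Heisenberg time is of order $d$.

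A *use* of the dynamics is one application of a unitary

$$\sum_{j=1}^d V(E_j)\otimes|w_j\rangle\langle w_j|,\tag{4}$$

where $V$ is any measurable function with values in the unitaries of an ancilla. It may differ from use to use. Examples are $U_t$ for any real $t$, the clock-controlled evolution $\sum_t|t\rangle\langle t|\otimes U_t$, and an energy measurement of any precision.

An *experiment* consists of a state preparation, $q$ uses interleaved with arbitrary quantum operations, and a final measurement with two outcomes. The preparation, operations and measurement must not depend on the levels. They may depend on $W$ and may act on the environment, on ancillas and on further copies of the total system. Each use acts on one copy, and the same $H$ appears in all uses. We write $p$ for the probability of the first outcome.

### B. The general result

**Theorem 1.** *For every repulsive ensemble and every experiment with $q$ uses,*

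$$\big|\langle p\rangle-\langle p\rangle_{\rm Poi}\big|\le C\,\frac{q^3}{d}.\tag{5}$$

It suffices to prove this for fixed $W$ and $q\ge1$. Dilate all operations to unitaries and expand each use as in Eq. (4). The final vector becomes a finite sum of terms, each depending on at most $q$ levels. With $n=2q$ we therefore have

$$p(E_1,\dots,E_d)=\sum_{|I|\le n}p_I\big((E_i)_{i\in I}\big),\qquad 0\le p\le1,\tag{6}$$

with bounded measurable functions $p_I$. The proof uses nothing else about the experiment.

#### 1. Independent levels

For a probability measure $\mu$ let $P(\mu)=\int p\,d\mu^{\otimes d}\in[0,1]$. By Eq. (6), $P(\mu)=\int\varphi\,d\mu^{\otimes n}$ for a bounded symmetric function $\varphi$. This formula extends $P$ to signed measures. We write $P^{(l)}(\mu)[\xi]$ for the $l$th derivative of $s\mapsto P(\mu+s\xi)$ at $s=0$.

The first lemma is due to Zhandry [13]. A short proof is included in Appendix A.

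**Lemma 1.** *Let $g$ be a real polynomial of degree at most $n$ with $|g(1/r)|\le1$ for all integers $r\ge1$. Then $|g(1/r)-g(0)|\le Cn^3/r$ for these $r$, and hence $|g'(0)|\le Cn^3$.*

**Lemma 2.** *For probability measures $\mu,\alpha,\alpha'$ one has $|P^{(l)}(\mu)[\alpha-\alpha']|\le(8n^2)^l$.*

*Proof.* The polynomial $P\big(\mu+\frac s2(\alpha-\mu)+\frac t2(\alpha'-\mu)\big)$ has degree at most $n$ and is bounded by one on $[0,1]^2$. By Markov's polynomial inequality [16], each partial derivative increases its supremum norm by at most a factor $2n^2$. The required derivative is $[2(\partial_s-\partial_t)]^l$ at the origin. ∎

#### 2. The average second derivative

Lemma 2 bounds second derivatives by a multiple of $n^4$. Averaging gains a factor $n$, provided the mean of the perturbation is already present in $\mu$.

**Lemma 3.** *Let $\eta$ be a random probability measure with mean $\bar\eta$. Let $\mu=(1-c)\sigma+c\bar\eta$, where $\sigma$ is a probability measure and $0<c\le1$. Then*

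$$\big|\big\langle P^{(2)}(\mu)[\eta-\bar\eta]\big\rangle\big|\le C\,n^3c^{-1/2}.\tag{7}$$

*Proof.* Let $\hat\eta_r$ be the arithmetic mean of $r$ independent copies of $\eta$, and expand

$$G(s,1/r)=\big\langle P\big(\sigma+s(\hat\eta_r-\sigma)\big)\big\rangle=\sum_{j=0}^n s^jg_j(1/r).\tag{8}$$

The coefficient $g_j$ is linear in $\langle(\hat\eta_r-\sigma)^{\otimes j}\rangle$. Group the terms of this average according to which tensor factors contain the same copy of $\eta$. A partition into $l$ blocks has weight $(r)_l/r^j$, where $(r)_l=r(r-1)\cdots(r-l+1)$. Thus $g_j$ is a polynomial in $u=1/r$ of degree at most $j$, and $g_0$ and $g_1$ are constant.

At $s=c$ the argument of $P$ equals $\mu+c(\hat\eta_r-\bar\eta)$. In the expansion about $\mu$ all partitions with a singleton vanish, so the terms of order three and higher are $O(r^{-2})$. Consequently

$$\partial_uG(c,0)=\frac{c^2}{2}\big\langle P^{(2)}(\mu)[\eta-\bar\eta]\big\rangle.\tag{9}$$

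With $z=n\sqrt c$, it remains to show that $|\partial_uG(c,0)|\le Cz^3$.

For each $r$, the polynomial $G(\cdot,1/r)$ is bounded by one on $[0,1]$. V. A. Markov's inequality for higher derivatives [16] bounds its $j$th derivative by $2^jn^{2j}/(2j-1)!!$. Hence

$$c^j|g_j(1/r)|\le b_j:=\frac{(2z)^{2j}}{(2j)!}.\tag{10}$$

If $z\le1$, we apply Lemma 1 to each term and obtain

$$|\partial_uG(c,0)|\le C\sum_{j\ge2}j^3b_j\le Cz^4\le Cz^3.$$

If $z>1$, put $J=\lceil6z\rceil$. For $j>J$ we have $b_j\le(ez/j)^{2j}\le4^{-j}$. The truncated sum $\sum_{j\le J}c^jg_j(u)$ therefore has degree at most $J$ and modulus at most two at all points $u=1/r$. Applying Lemma 1 to this sum, and separately to each remaining term, gives

$$|\partial_uG(c,0)|\le CJ^3+C\sum_{j>J}j^34^{-j}\le Cz^3.\qquad∎$$

#### 3. Revealing the levels one at a time

For $0\le k\le d$ define the probability measures

$$\mu_k=\frac1d\sum_{i\le k}\delta_{E_i}+\frac{d-k}{d}\,\varrho_k,\tag{11}$$

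where terms with coefficient zero are omitted. They lead from $\mu_0=\varrho$ to the empirical level distribution $\mu_d$, and $P(\mu_0)=\langle p\rangle_{\rm Poi}$. Their increments are

$$\mu_{k+1}-\mu_k=\frac{\delta_{E_{k+1}}-\nu_k}{d},\qquad \nu_k=(d-k)\varrho_k-(d-k-1)\varrho_{k+1}.\tag{12}$$

The measure $\nu_k$ is the correlation hole created by the new level. It has total mass one, and by Eq. (2) it is a probability measure. This is the only place where the proof uses repulsion.

Condition on $E_1,\dots,E_k$. By exchangeability, $\varrho_{k+1}$ has conditional mean $\varrho_k$. The same is then true of both $\delta_{E_{k+1}}$ and $\nu_k$. We expand $P(\mu_{k+1})$ about $\mu_k$ to second order.

The linear term has conditional mean zero. The segment between $\mu_k$ and $\mu_{k+1}$ consists of probability measures, so Lemma 2 bounds the remainder by $Cn^6/d^3$.

For the quadratic term put $\xi=\delta_{E_{k+1}}-\varrho_k$ and $\xi'=\nu_k-\varrho_k$. At the point $\mu_k$ the parallelogram identity gives

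$$P^{(2)}[\xi-\xi']=2P^{(2)}[\xi]+2P^{(2)}[\xi']-4P^{(2)}\big[\tfrac12(\xi+\xi')\big].\tag{13}$$

Lemma 3 applies to each of the three terms, with $\eta$ equal to $\delta_{E_{k+1}}$, to $\nu_k$, or to their mean. In each case $\bar\eta=\varrho_k$ and $c=(d-k)/d$. Summing over $k$ yields

$$\big|\langle P(\mu_d)\rangle-P(\varrho)\big|\le\sum_{k=0}^{d-1}\left(\frac{Cn^3}{d^2}\sqrt{\frac d{d-k}}+\frac{Cn^6}{d^3}\right)\le\frac{Cn^3}{d}+\frac{Cn^6}{d^2}.\tag{14}$$

#### 4. Removing repeated levels

The quantity $P(\mu_d)$ describes a spectrum drawn from the actual levels with replacement. We compare it with $p$ by the argument of Ref. [12].

Fix the levels. Throw the indices $1,\dots,d$ independently and uniformly into $r$ boxes, and give the nonempty boxes distinct, uniformly random labels from $\{1,\dots,d\}$. Let $\iota(i)$ be the label of the box containing $i$. On $j$ given indices, the map $\iota$ takes prescribed values with $l$ distinct labels with probability $(r)_l\,r^{-j}/(d)_l$.

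By Eq. (6), the average of $p(E_{\iota(1)},\dots,E_{\iota(d)})$ is thus a polynomial in $1/r$ of degree at most $n$. It lies in $[0,1]$ for every $r$. At $r=d$ it equals $P(\mu_d)$. At $1/r=0$ it equals the average of $p$ over all orderings of the levels. Lemma 1 and exchangeability give

$$|\langle p\rangle-\langle P(\mu_d)\rangle|\le Cn^3/d.\tag{15}$$

Equations (14) and (15) prove Theorem 1 when $n^3\le d$. Otherwise the bound is trivial. ∎

## III. REGULAR AND CHAOTIC OPEN SYSTEMS

Theorem 1 covers every sequence of preparations and measurements on an open system. The initial state may contain system–environment correlations, as long as it does not depend on the levels. With $o(d^{1/3})$ intervals of free evolution, of whatever length, the entire measurement record has asymptotically the same distribution for the GOE or GUE as for its Poissonian counterpart.

As an example, the purity $\mathrm{Tr}\,\rho_S(t)^2$ is measured by a swap test with two uses. Hence

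$$\sup_t\big|\langle\mathrm{Tr}\,\rho_S(t)^2\rangle_{\rm GUE}-\langle\mathrm{Tr}\,\rho_S(t)^2\rangle_{\rm Poi}\big|\le C/d.\tag{16}$$

In the limit $d_E\to\infty$ considered in Ref. [5], the mean squared distance from equilibrium is the mean purity minus $1/d_S$. It was found there to be proportional to $[\sin(2t)/2t]^4$ for Poissonian levels with a flat density, and to $[J_1(2t)/t]^4$ for the GUE. By Eq. (16), independent levels with the density of the GUE obey the second law as well. The different envelopes $t^{-4}$ and $t^{-6}$ thus reflect the mean densities alone.

The densities need not match exactly. By Lemma 2, replacing $\varrho$ by a measure at total-variation distance $\delta$ changes $\langle p\rangle_{\rm Poi}$ by at most $32q^2\delta$.

Periodically driven systems are included too, since the substitution $E=\tan(\theta/2)$ brings the circular orthogonal and unitary ensembles into the form (3). In particular, a Haar unitary cannot be told from one with Haar eigenvectors and independent uniform eigenphases by $o(d^{1/3})$ uses of arbitrary powers of it.

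## IV. OPTIMAL DETECTION OF LEVEL REPULSION

Plain spectroscopy does not reach the bound. By Eq. (2), the joint law of $k$ levels is at most $d^k/(d)_k$ times $\varrho^{\otimes k}$. The two laws thus differ by at most $k^2/2d$ in total variation, and of order $\sqrt d$ randomly sampled levels are needed.

We instead sample $d^{1/3}$ levels and count their close neighbors coherently. This strategy comes from quantum algorithms for collisions and for uniformity testing [10,17,18]. In its usual form it requires a reflection about a purification of the total system, including the environment. We show that one unitary on the open system can replace this reflection.

Let $d_S$ be even, and let $Z=Z_S\otimes I$, where $Z_S$ is diagonal with entries $\pm1$ and trace zero.

**Theorem 2.** *Consider the GOE or GUE and its Poissonian counterpart, with $d_S$ even. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all large $d$, an experiment with at most $C_\epsilon d^{1/3}$ uses identifies the ensemble with error probability at most $\epsilon$. Each use is a clock-controlled forward or backward evolution of duration at most $C_\epsilon d$. Every run starts from the state $I/d$, and the only other operation on system and environment is $Z$.*

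### A. The time-averaged form factor

Take a clock with $2M$ states, $M$ even. Let $\mathcal U_M$ be the unitary that performs three steps. It maps the clock state $|0\rangle$ to $M^{-1/2}\sum_{t=0}^{M-1}|t\rangle$, applies $\sum_t|t\rangle\langle t|\otimes U_t$, and Fourier transforms the clock. For an eigenstate of energy $E$ the clock then shows $y\in\{0,\dots,2M-1\}$ with probability

$$F(y|E)=\frac1{2M}\sum_{|t|<M}\Big(1-\frac{|t|}M\Big)e^{it(\pi y/M-E)}.\tag{17}$$

For the state $I/d$ the outcome distribution is $Q(y)=d^{-1}\sum_jF(y|E_j)$, which does not depend on $W$. We shall measure

$$K=d\sum_yQ(y)^2=\frac d{2M}\sum_{|t|<M}\Big(1-\frac{|t|}M\Big)^2|f(t)|^2.\tag{18}$$

**Proposition.** *Fix $\Lambda\ge1$ and $\epsilon>0$, and let $W$ be Haar unitary or Haar orthogonal. Suppose the spectrum satisfies $\sum_yQ(y)^3\le\Lambda^2/d^2$. For $d\ge d_0(\Lambda,\epsilon)$, the protocol below determines $K$ to within $\epsilon$ with $C_{\Lambda,\epsilon}d^{1/3}$ uses. Its failure probability, over $W$ and the measurement outcomes, is at most $\epsilon$.*

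### B. The protocol

The Cauchy–Schwarz inequality gives $K\le\Lambda$. All limits in this subsection are uniform over the spectra allowed in the proposition.

#### 1. Sampling

Perform $k=\lceil d^{1/3}\rceil$ independent runs of $\mathcal U_M$, with outcomes $y_1,\dots,y_k$. Let $Y$ be the set of these outcomes and let $a=Q(Y)$.

The outcomes are distinct except with probability at most $k^2\Lambda/d$. The variable $(d/k)\sum_iQ(y_i)$ has mean $K$ and variance at most $\Lambda^2/k$. Therefore

$$da/k-K\to0\quad\text{in probability}.\tag{19}$$

#### 2. Counting

Take two clocks and the unitary $\mathcal A=\mathcal U_M^{(2)}Z\,\mathcal U^{(1)}_{M/2}$, where the superscript names the clock. Let $\Pi_Y$ project the second clock onto $Y$, let $\Pi=\mathcal A^\dagger\Pi_Y\mathcal A$, and let $\Pi_0$ project both clocks onto $|0\rangle$.

The operator $B=\langle00|\Pi|00\rangle$ acts on system and environment. In the energy basis its elements are

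$$B_{ij}=\gamma_{ij}A_{ij},\qquad A=\tilde Zh\tilde Z,\qquad\gamma_{ij}=\frac2M\sum_{t=0}^{M/2-1}e^{it(E_i-E_j)}.\tag{20}$$

Here $\tilde Z=W^\dagger ZW$ and $h=\mathrm{diag}\big(F(Y|E_j)\big)$, so that $0\le h\le I$ and $\mathrm{Tr}\,h=da$.

We claim that $B$ is close to $aI$. The set $Y$ is independent of $W$, and Appendix C shows that

$$\big\langle|A_{ij}-a\delta_{ij}|^2\big\rangle_W\le C\Big(\frac ad+\frac1{d^2}\Big).\tag{21}$$

The first clock suppresses most off-diagonal elements. Indeed, $1-2x\le(1-x)^2$ implies

$$\frac1d\sum_{i,j}|\gamma_{ij}|^2=\frac{2d}M\sum_{|t|<M/2}\Big(1-\frac{2|t|}M\Big)|f(t)|^2\le4K.\tag{22}$$

Let $b$ be a uniformly chosen eigenvalue of $B$. Since $\gamma_{ii}=1$, we obtain for fixed $Y$

$$\big\langle(b-a)^2\big\rangle=\frac1d\big\langle\mathrm{Tr}(B-aI)^2\big\rangle_W\le C\Lambda\Big(\frac ad+\frac1{d^2}\Big).\tag{23}$$

By Eq. (19), $a\le(\Lambda+1)k/d$ with probability tending to one. The right-hand side of Eq. (23) is then at most $C\Lambda^2k/d^2$. It follows that $db/k-K\to0$ in probability.

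We now run amplitude estimation [19] with the reflections $I-2\Pi_0$ and $I-2\Pi$, starting from $(I/d)\otimes|00\rangle\langle00|$. The first reflection acts on the clocks alone, and the second costs four uses.

As in Ref. [20], regard $I/d$ as a uniform mixture of eigenvectors $v$ of $B$. For $\psi=v\otimes|00\rangle$ we have $\Pi_0\Pi\psi=b\psi$. The span of $\psi$ and $\Pi\psi$ is therefore invariant under both reflections, and $\Pi_0$ acts on it as $|\psi\rangle\langle\psi|$. The procedure is thus ordinary amplitude estimation of $b$.

By Theorem 12 of Ref. [19], $m$ iterations return a value $\hat b$ with

$$|\hat b-b|\le\frac{2\pi l\sqrt b}m+\frac{\pi^2l^2}{m^2}\tag{24}$$

with probability at least $1-1/[2(l-1)]$, for any integer $l\ge2$. Take $m=\lceil\lambda d^{1/3}\rceil$. When $b\le(\Lambda+1)k/d$, Eq. (24) gives

$$\frac dk|\hat b-b|\le\frac{2\pi l\sqrt{\Lambda+1}}\lambda+\frac{\pi^2l^2}{\lambda^2}.$$

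Choose first $l$ and then $\lambda$ large. The output $d\hat b/k$ then has the required accuracy after at most $k+4m$ uses, which proves the proposition. ∎

### C. Regular and chaotic spectra

Let $M=Ld$ with an even constant $L$, and separate the diagonal terms in Eq. (18):

$$K=\kappa(0)+X,\qquad X=\frac1d\sum_{i\ne j}\kappa(E_i-E_j),\tag{25}$$

where

$$\kappa(x)=\frac1{2M}\sum_{|t|<M}\Big(1-\frac{|t|}M\Big)^2e^{itx}\ge0.$$

The variable $X$ is a smoothed count of pairs of levels at distance of order $1/(Ld)$. Put $x_L=8/(3\pi L)$. Appendix D establishes three facts.

1. For Poissonian levels, $X\to x_L$ in probability.
2. For the GOE and GUE, $\lim_{L\to\infty}\limsup_{d\to\infty}\Pr(X>x_L/4)=0$.
3. In all these ensembles, $\Pr\big(\sum_yQ(y)^3>\Lambda^2/d^2\big)\le C/\Lambda^2+o(1)$.

Choose $L$ and $\Lambda$ large, depending on $\epsilon$. Use the proposition to measure $K$ to within $x_L/8$ with small failure probability. Report Poissonian statistics if the result exceeds $\kappa(0)+x_L/2$. This proves Theorem 2. ∎

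A clock-controlled evolution is a product of $O(\log d)$ evolutions that are each controlled by one qubit. If only such uses are admitted, the cost is $O(d^{1/3}\log d)$.

## V. TOTAL EVOLUTION TIME

Theorems 1 and 2 count uses irrespective of their length. Suppose now that every use is a clock-controlled evolution, forward or backward, and that the $i$th use lasts at most a prescribed time $t_i$. Put $T=\sum_it_i$.

**Theorem 3.** *Consider the GOE or GUE and its Poissonian counterpart. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all large $d$, every such experiment satisfies*

$$|\langle p\rangle-\langle p\rangle_{\rm Poi}|\le\epsilon+C_\epsilon T/\sqrt d.\tag{26}$$

*Conversely, with access to the whole system, a time $T\le C_\epsilon\sqrt d$ suffices to identify the ensemble with error probability at most $\epsilon$.*

*Proof.* By Appendix E, the two sorted spectra differ entrywise by at most $C_\epsilon/\sqrt d$ with probability at least $1-\epsilon$. Give them the same random ordering and the same $W$. The resulting Hamiltonians then satisfy $\|H-H'\|\le C_\epsilon/\sqrt d$ in operator norm. The $i$th use changes by at most $t_i\|H-H'\|$, so $p$ changes by at most $2T\|H-H'\|$. This gives Eq. (26).

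For the converse we use the fluctuations of $f$, as in Ref. [6]. A Hadamard test of $U_1$ on half of a maximally entangled state succeeds with probability $a=d^{-1}\sum_j\cos^2(E_j/2)$. The mean of $a$ is the same in both ensembles.

For the GOE and GUE, the Gaussian Poincaré inequality gives $\mathrm{Var}\,a=O(d^{-2})$ [21]. For Poissonian levels, $\sqrt d\,(a-\langle a\rangle)$ tends to a nondegenerate normal law. By Eq. (24), $O(\sqrt d/\delta)$ uses of unit duration determine $a$ to within $\delta/\sqrt d$ with any fixed confidence. For small $\delta$, testing whether the estimate lies within $2\delta/\sqrt d$ of $\langle a\rangle$ separates the ensembles. ∎

This test responds to the global rigidity of the spectrum. The protocol of Sec. IV responds to the repulsion of neighboring levels.

## VI. CONCLUSIONS

Once mean level density and eigenvector distribution are matched, telling GOE or GUE levels from independent ones takes $\Theta(d^{1/3})$ uses of the dynamics, when coherent control and time reversal are available. The lower bound holds for all durations and all repulsive ensembles. It extends the indistinguishability of random permutations and random functions to these correlated continuous spectra. The upper bound shows that access to the environment saves at most a constant factor for an observer who can time and reverse the total evolution coherently and start from the maximally mixed state.

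Our results concern ensembles whose eigenvectors are independent of the levels. They make no claim about spatially local Hamiltonians, where regular and chaotic systems also differ in their eigenvectors, and they do not cover the symplectic ensemble. The optimal number of uses of bounded duration remains open. So does the cost without time reversal, a resource known to matter in other tests of Hamiltonians [22].

## APPENDIX A: POLYNOMIALS BOUNDED AT THE POINTS $1/r$

We prove Lemma 1 from the classical inequalities of Chebyshev, Bernstein and Markov [16]. Put $\delta=1/(28n)$ and $\tilde g(u)=g(u)(1-u/\delta)^n$. Let $N$ be the maximum of $|\tilde g|$ on $[0,\delta]$. We first show that $N\le2$, and may assume $N>0$.

On $[0,\delta/2]$ we have $|g|\le2^nN$. Chebyshev's growth bound then gives $|g|\le12^nN$ on $[0,\delta]$. Hence $|\tilde g|\le N/2$ on $[23\delta/24,\delta]$, and the maximum is attained at some $u_*<23\delta/24$.

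If $u_*=0$, then $N\le1$ by continuity. Otherwise let $r=\lceil1/u_*\rceil$, so that $u_*/2\le u_*-u_*^2\le1/r\le u_*$. Bernstein's inequality $|\tilde g'(u)|\le2nN/\sqrt{u(\delta-u)}$ yields

$$N\le|\tilde g(1/r)|+2nNu_*^2\sqrt{\frac{48}{u_*\delta}}\le1+14n\delta N=1+\frac N2.$$

Thus $N\le2$, and Markov's inequality gives $|\tilde g'|\le448n^3$ on $[0,\delta]$. For any integer $r$ with $1/r\le\delta$ we conclude that

$$|g(1/r)-g(0)|\le\frac{448n^3}r+\frac n{r\delta}\le\frac{476n^3}r.$$

For $1/r>\delta$ the trivial bound $2\le56n/r$ suffices.

## APPENDIX B: REPULSION IN THE ORTHOGONAL AND UNITARY ENSEMBLES

Conditioning the distribution (3) on $E_1,\dots,E_k$ leaves a distribution of the same form. It has $m=d-k$ levels and weight $w(E)\prod_{i\le k}|E-E_i|^\beta$, which again satisfies the moment condition. Let $R_1$ and $R_2$ be its correlation functions.

The right-hand side of Eq. (2) has density $R_1(y)$. The left-hand side has density $R_2(x,y)/R_1(x)$ with $x=E_{k+1}$. It therefore suffices to show, for every admissible weight and $m\ge2$, that

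$$R_2(x,y)\le R_1(x)R_1(y).\tag{B1}$$

For $\beta=2$, the determinantal formula [3] shows that $R_1R_1-R_2$ is the square of the correlation kernel.

For $\beta=1$ we use two published results.

- Let $g(z)=\sum_{|I|=m}c_I\prod_{a\in I}z_a$, where the $c_I$ are the maximal minors of a real matrix and are nonnegative. Then $g$ is stable (Purbhoo [23], Theorem 1.1).
- A real, stable, multiaffine polynomial satisfies $g\,\partial_a\partial_bg\le\partial_ag\,\partial_bg$ at all real points, for $a\ne b$ (Brändén [24]).

For a finite measure $\omega$ define

$$\mathcal Z_m[\omega]=\frac1{m!}\int\prod_{i<j}|y_i-y_j|\,d\omega^{\otimes m},\qquad\mathcal Z_0=1.$$

Let $\omega_x$ and $\omega_{xy}$ be $\omega$ multiplied by $|x-\cdot|$ and by $|x-\cdot|\,|y-\cdot|$, respectively. When $\omega$ is the measure given by the weight, Eq. (B1) follows from

$$|x-y|\,\mathcal Z_m[\omega]\,\mathcal Z_{m-2}[\omega_{xy}]\le\mathcal Z_{m-1}[\omega_x]\,\mathcal Z_{m-1}[\omega_y].\tag{B2}$$

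For points $y_1<\dots<y_N$, the coefficients of $g(z)=\mathcal Z_m[\sum_az_a\delta_{y_a}]$ are the maximal minors of a Vandermonde matrix, and they are positive. Include $x$ and $y$ among the points, differentiate with respect to their weights, and set these two weights to zero. The two results above then give Eq. (B2) for finitely supported $\omega$ with no mass at $x$ or $y$.

For general $\omega$, normalize it and replace it by the empirical measure of $N$ independent samples. The law of large numbers for U-statistics gives Eq. (B2) as $N\to\infty$. The moment condition ensures that all kernels are integrable.

## APPENDIX C: AVERAGES OVER THE EIGENVECTORS

Haar measure on $U(d)$ and on $SO(d)$ satisfies the Poincaré inequality $\mathrm{Var}\,\Phi\le(C/d)\langle\|\nabla\Phi\|^2\rangle$ in the Hilbert–Schmidt metric [25]. The law of $\tilde Z$ is the same for $O(d)$ and $SO(d)$, because $Z$ commutes with a reflection.

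Under $W\to We^{s\Xi}$, where $\Xi$ has unit Hilbert–Schmidt norm, the derivative of $\tilde Z$ is $[\tilde Z,\Xi]$. Its norm is at most two. Since $\langle\tilde Z\rangle=0$, we obtain $\langle|\tilde Z_{ij}|^2\rangle\le C/d$.

The derivative of $A_{ij}$ is bounded by $2\big\|h\tilde Z|i\rangle\big\|+2\big\|h\tilde Z|j\rangle\big\|$. Each of these norms has mean square at most $C\,\mathrm{Tr}\,h^2/d\le Ca$. Hence $\mathrm{Var}\,A_{ij}\le Ca/d$.

The law of $\tilde Z$ is invariant under conjugation by signed permutations. Thus $\langle A_{ij}\rangle=0$ for $i\ne j$. With $\zeta=\langle|\tilde Z_{11}|^2\rangle\le C/d$, the relation $\tilde Z^2=I$ gives

$$\langle A_{ii}\rangle=\zeta h_{ii}+\frac{1-\zeta}{d-1}\,(da-h_{ii})=a+O(1/d).$$

Together with the variance bound, this proves Eq. (21).

## APPENDIX D: AVERAGES OVER THE LEVELS

We use the following standard properties of the GOE and GUE [3,21,26,27]. Here $\varrho_{\rm sc}$ is the semicircle density on $[-2,2]$.

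- The densities $\varrho$ are bounded uniformly in $d$ and converge to $\varrho_{\rm sc}$ locally uniformly on $(-2,2)$. The expected number of levels outside $[-3,3]$ tends to zero.
- The ratio $R_2(E,E+s/d)/[R_1(E)R_1(E+s/d)]$ converges locally uniformly in $(E,s)\in(-2,2)\times\mathbb R$. Its limit is continuous and vanishes at $s=0$.

By the first property we may restrict all sums to levels in $[-3,3]$, at the cost of an event of vanishing probability in each ensemble. All integrals below are over this interval, on which $\varrho\to\varrho_{\rm sc}$ in $L^2$.

On the circle of length $2\pi$, the function $(M/\pi)\kappa$ is the convolution of two Fejér probability densities of order $M$. Its mass at distance greater than $u$ from zero is at most $C/(Mu)$.

### 1. Regular systems

Since $(M/\pi)\kappa$ is an approximate identity,

$$\langle X\rangle_{\rm Poi}=(d-1)\iint\kappa(E-E')\varrho(E)\varrho(E')\,dE\,dE'\to\frac\pi L\int\varrho_{\rm sc}^2\,dE=x_L.$$

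Only pairs that share an index contribute to the variance. Using $\kappa\le1$ and $\int\kappa(E-E')\varrho(E')\,dE'\le C/M$, we find

$$\mathrm{Var}\,X\le\frac C{d^2}\Big(\frac{d^2}M+\frac{d^3}{M^2}\Big)=O(1/d).$$

This proves the first fact of Sec. IV C.

### 2. Chaotic systems

Here

$$L\langle X\rangle=\iint M\kappa(E-E')\,\frac{R_2(E,E')}{d^2}\,dE\,dE',$$

and $R_2(E,E')\le d^2\varrho(E)\varrho(E')$ by Eq. (B1). Fix $\delta>0$ and split the integral into three parts.

The region $|E-E'|>1/(d\sqrt L)$ contributes at most $C/\sqrt L$ for large $d$. The region $|E|>2-\delta$ contributes at most $C\delta+o(1)$. On the remainder, the supremum of $R_2/(R_1R_1)$ tends to zero when first $d\to\infty$ and then $L\to\infty$.

Since $\delta$ is arbitrary, $\lim_{L\to\infty}\limsup_{d\to\infty}L\langle X\rangle=0$. The second fact follows from $\Pr(X>x_L/4)\le4\langle X\rangle/x_L$.

### 3. The third moment

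Equation (2), which also holds for independent levels, implies $R_l(E_1,\dots,E_l)\le\prod_iR_1(E_i)$. Put $\lambda_y=d\int F(y|E)\varrho(E)\,dE$. Then $\lambda_y\le Cd/M\le C$ and $\sum_y\lambda_y\le d$. Since $F\le1$,

$$\Big\langle\sum_yQ(y)^3\Big\rangle\le\frac1{d^3}\sum_y\big(\lambda_y+3\lambda_y^2+\lambda_y^3\big)\le\frac C{d^2}.$$

This gives the third fact.

## APPENDIX E: COMPARISON OF THE SORTED SPECTRA

Let $\chi$ be the quantile function of the semicircle law. It satisfies $\chi'(u)\le C\min(u,1-u)^{-1/3}$. Hence it is Hölder continuous with exponent $2/3$, and

$$|\chi(u)-\chi(v)|\le C|u-v|\,v^{-1/3}\qquad(0\le u\le1,\ 0<v\le\tfrac12).\tag{E1}$$

Eigenvalue rigidity [28] implies that, for large $d$, the sorted GOE or GUE levels obey $\max_j|E_{(j)}-\chi(j/d)|\le d^{-1/2}$ with probability at least $1-d^{-2}$.

A sample from $\varrho$ can be generated as the level $E_{(\lceil du\rceil)}$ of an independent matrix, with $u$ uniform on $[0,1]$. With probability at least $1-1/d$, the Poissonian levels therefore lie within $Cd^{-1/2}$ of $\chi(u_1),\dots,\chi(u_d)$, where the $u_i$ are independent and uniform. Sorting preserves this bound.

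Write the order statistics as $u_{(j)}=S_j/S_{d+1}$, where $S_j$ is the $j$th partial sum of independent standard exponential variables. Doob's inequality on dyadic blocks gives

$$\Big\langle\max_{j\le d+1}\frac{(S_j-j)^2}{j^{2/3}}\Big\rangle\le Cd^{1/3}.$$

Put $v_j=j/(d+1)$. Then

$$u_{(j)}-v_j=\frac{(S_j-j)-v_j(S_{d+1}-d-1)}{S_{d+1}}.$$

For large $d$ it follows that $|u_{(j)}-v_j|\le C_\epsilon d^{-1/2}v_j^{1/3}$ for all $j$, with probability at least $1-\epsilon/4$. By Eq. (E1), $|\chi(u_{(j)})-\chi(v_j)|\le C_\epsilon d^{-1/2}$ whenever $v_j\le1/2$. The upper half of the spectrum follows by symmetry.

Both sorted spectra are thus within $C_\epsilon d^{-1/2}$ of the points $\chi(v_j)$ with probability at least $1-\epsilon$, as used in Sec. V.
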